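\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rules}{Rule}
\newtheorem{example}{Example}

\newcommand{\G}{\mathrm{G}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Op}{\mathrm{T}}
\newcommand{\smin}{\widehat{\min}}

\title{\LARGE \bf
Disturbance Rejection Control under Nested Signal Temporal Logic Specifications: A Short Correctness Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Yan, Ze, Wang and Pan encode nested signal temporal logic (STL) specifications by a recursively designed control barrier function (CBF), which they enforce under unknown bounded disturbances with an adaptive quadratic programming (QP) controller. This paper gives a short, self-contained proof that their closed loop satisfies the specification. Like the original argument, it assumes a strictly safe initial state, a bounded differentiator error, and a loop that is not stopped by a failure of the QP or by finite escape of the plant. The last two hypotheses are missing from the original statement, and examples show that neither can simply be dropped. The logical half of the proof follows a violation down one branch of the formula tree. The analytic half rests on one scalar differential inequality. The proof needs no Lipschitz condition on the predicate gradients, and it yields satisfaction with a positive margin.
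\end{abstract}

\section{INTRODUCTION}
Signal temporal logic (STL)~\cite{Maler2004} describes what a continuous-time signal must do and when. A common way to enforce an STL task is to encode it in a time-varying control barrier function (CBF)~\cite{Lindemann2019} and to keep that function non-negative by quadratic programming (QP)~\cite{Ames2017}.

The encoding in~\cite{Lindemann2019} does not allow nested temporal operators. Nesting is handled through reachability analysis in~\cite{Yu2024,Rousseas2026}, and through explicit CBFs for linear systems and a fragment of STL in~\cite{Marchesini2025}. Peng, Yan, Ze, Wang and Pan~\cite{Peng2026} build an explicit CBF for any nesting depth. To reject disturbances, they combine it with the reconstructed CBF of~\cite{Peng2026b}, which uses the error transformation of prescribed performance control~\cite{Bechlioulis2008}. Their main theorem~\cite[Thm.~2]{Peng2026} states that the closed loop satisfies the specification.

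The only proof known to us is the original one, which has two parts. The encoding is shown to be sound by a structural induction, whose \textit{Always} step introduces a family of time-shifted formulas, designs a CBF for each, and compares these CBFs. The controller is then analyzed, as in~\cite{Peng2026b}, with two Lyapunov functions, a splitting of gradient errors, and a chain of triangle and Young inequalities, restarted at every time where the CBF is not differentiable.

We prove the theorem for the same formulas and the same controller without these devices. The contributions are as follows:
\begin{itemize}
\item Soundness is proved by following a violation from the root of the formula tree to one leaf. No auxiliary formula or CBF is built. The idea is close to the complete paths and interval codings of~\cite{Yu2024} and to trace diagnostics~\cite{Ferrere2015}.
\item The adaptive laws are handled by one scalar inequality: if the adaptive gain diverged, a square would become negative. This reasoning is classical in high-gain adaptive control~\cite{Willems1984,Ilchmann1994}; see~\cite[Sec.~1.1]{Berger2023}. It applies here because an STL task has a finite horizon, on which leakage cannot hold the gain back. The Lipschitz gradient condition~\cite[Assumption~2]{Peng2026} and the restriction $\lambda>\frac12$ on the reference model gain are not needed.
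\end{itemize}
Besides bounded disturbances and a strictly safe initial state, we assume a bounded differentiator error and a well-posed loop. The original proof uses the former explicitly and the latter tacitly. No result of the cited works is used without proof.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} recalls the design and gives the proofs. Section~\ref{sec:4} tests the hypotheses on examples, and Section~\ref{sec:5} concludes.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm and $\nabla$ is the gradient with respect to state and time together. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere.

\section{PRELIMINARIES AND PROBLEM STATEMENT}\label{sec:2}

\subsection{Signal Temporal Logic}
Each predicate $\mu$ has a continuously differentiable function $h_\mu:\mathbb{R}^n\to\mathbb{R}$. We regard $\top$ as a predicate whose function is a positive constant. With $0\le a\le b<\infty$, formulas are generated by
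\begin{equation*}
\phi::=\mu\,|\,\neg\mu\,|\,\phi_1\wedge\phi_2\,|\,\G_{[a,b]}\phi\,|\,\F_{[a,b]}\phi\,|\,\phi_1\Un_{[a,b]}\phi_2 .
\end{equation*}
For a signal $x$, we write $(x,t)\models\phi$ if $\phi$ holds at time $t$ in the following sense:
\begin{itemize}
\item $\mu$ holds if $h_\mu(x(t))\ge0$, and $\neg\mu$ holds if $h_\mu(x(t))<0$;
\item a conjunction holds if all its members hold;
\item $\G_{[a,b]}\phi$ holds if $\phi$ holds at every time in $[t+a,t+b]$, and $\F_{[a,b]}\phi$ holds if $\phi$ holds at some such time;
\item $\phi_1\Un_{[a,b]}\phi_2$ holds if $\phi_2$ holds at some $t'\in[t+a,t+b]$ and $\phi_1$ holds throughout $[t,t']$.
\end{itemize}

For a margin $\nu\ge0$, the relation $\models_\nu$ is defined in the same way, except that $\mu$ requires $h_\mu(x(t))\ge\nu$ and $\neg\mu$ requires $-h_\mu(x(t))\ge\nu$; compare the robust semantics of~\cite{Fainekos2009}. The operators $\wedge,\G,\F,\Un$ are monotone in their arguments. Hence $\models_\nu$ implies $\models$ whenever $\nu>0$. On formulas without negation, $\models_0$ coincides with $\models$.

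\subsection{System Model and Control Barrier Functions}
The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d,
\end{equation}
with state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}^m$, disturbance $d$, and locally Lipschitz $f$ and $g$. Following~\cite{Peng2026}, we use the name CBF for the functions of $(x,t)$ that encode a task and its subtasks. They are combined by the smooth minimum with parameter $\kappa>0$,
\begin{equation}\label{eq:smin}
\smin(y_1,\dots,y_p):=-\frac1\kappa\ln\sum_{i=1}^p\exp(-\kappa y_i)\le\min_i y_i .
\end{equation}
The inequality holds because the sum is at least each of its terms. The smooth minimum is increasing in every argument, and an argument equal to $+\infty$ drops out.

\subsection{Problem Statement}
The objective is to prove two facts about the design of~\cite{Peng2026}:
\begin{itemize}
\item a lower bound $\nu\ge0$ on the CBF along a signal implies $(x,0)\models_\nu\phi$;
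\item the controller maintains such a bound with $\nu>0$.
\end{itemize}
The second fact uses the following assumption, together with two more that are stated once the controller is defined.

\begin{assumption}\label{ass:1}
The disturbance $d$ is measurable and bounded. The bound need not be known.
\end{assumption}

\section{MAIN RESULTS}\label{sec:3}
All constructions in this section are those of~\cite{Peng2026}, written in lighter notation.

\subsection{Soundness of the Recursive CBF Design}
The specification $\phi$ is first rewritten, by finitely many applications of the rules below to subformulas, into a formula $\hat\phi$ that contains neither $\Un$ nor $\neg$. Rule~\ref{rul:5} goes back to~\cite{Marchesini2025}.

\begin{rules}\label{rul:1}
Replace $\psi_1\Un_{[a,b]}\psi_2$ by $\G_{[0,b]}\psi_1\wedge\F_{[a,b]}\psi_2$.
\end{rules}
\begin{rules}\label{rul:2}
Replace $\neg\mu$ by the predicate with function $-h_\mu$, and $\bigwedge_{i=1}^p\mu_i$ by the predicate with function $\smin(h_{\mu_1},\dots,h_{\mu_p})$.
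\end{rules}
\begin{rules}\label{rul:3}
Replace $\G_{[a,b]}(\psi_1\wedge\psi_2)$ by $\G_{[a,b]}\psi_1\wedge\G_{[a,b]}\psi_2$, or conversely.
\end{rules}
\begin{rules}\label{rul:4}
For $\Op\in\{\G,\F\}$, replace $\Op_{[a,b]}\Op_{[a',b']}\psi$ by $\Op_{[a+a',b+b']}\psi$.
\end{rules}
\begin{rules}\label{rul:5}
For $a'<b'$, replace $\G_{[a,b]}\F_{[a',b']}\psi$ by $\bigwedge_{i=1}^p\F_{[w_i,w_i]}\psi$, where $p\ge1$, $w_0=a+a'$ and
\begin{equation*}
(b-a)/p\le w_i-w_{i-1}\le b'-a',\quad i=1,\dots,p.
\end{equation*}
\end{rules}

\begin{proposition}\label{pro:1}
For every $\nu\ge0$, $(x,t)\models_\nu\hat\phi$ implies $(x,t)\models_\nu\phi$.
\end{proposition}
\begin{proof}
By monotonicity, it suffices that each new subformula implies the one it replaces. For Rule~\ref{rul:1}, a witness time for $\F$ is also one for $\Un$. Rule~\ref{rul:2} follows from the definition of $\models_\nu$ and~\eqref{eq:smin}. Rules~\ref{rul:3} and~\ref{rul:4} are equivalences, the latter because $[a,b]+[a',b']=[a+a',b+b']$. For Rule~\ref{rul:5}, let $s\in[a,b]$. Since $w_0\le s+a'\le w_p$, some $i\ge1$ has $w_{i-1}\le s+a'\le w_i$. Then $w_i\in[s+a',s+b']$, so $t+w_i$ witnesses $\F_{[a',b']}\psi$ at $t+s$.
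\end{proof}

The CBF is built on the syntax tree of $\hat\phi$, called the modified sTLT in~\cite{Peng2026}. Different occurrences of a subformula are different nodes.

\textbf{\emph{Step 1.}} \textbf{Times}: Each node $\psi=\Op_{[a,b]}\psi'$ has a delay $t^\star_\psi$, which equals $a$ if $\Op=\G$ and is chosen in $[a,b]$ if $\Op=\F$. The active time $\bar t_\psi$ of any node is the sum of the delays of the temporal nodes strictly above it. The release time $T_\mu$ of a leaf is the sum of the endpoints $b$ of the temporal nodes above it. Put $T:=\max_\mu T_\mu$.

\textbf{\emph{Step 2.}} \textbf{Offsets}: Each temporal node has a slope $k_\psi$ and the continuous, piecewise affine offset
\begin{equation*}
\xi_\psi(t):=k_\psi\big(t^\star_\psi-\min\{\max\{t-\bar t_\psi,0\},t^\star_\psi\}\big).
\end{equation*}
It vanishes for $t\ge\bar t_\psi+t^\star_\psi$. In particular, all offsets above a leaf $\mu$ vanish for $t\ge\bar t_\mu$.

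\textbf{\emph{Step 3.}} \textbf{Assembly}: A leaf contributes $h_\mu(x)$ for $t\le T_\mu$ and $+\infty$ afterwards. The other nodes receive
\begin{equation}\label{eq:rec}
h_\psi:=\begin{cases}
h_{\psi'}+\xi_\psi, & \psi=\Op_{[a,b]}\psi',\\
\smin(h_{\psi_1},\dots,h_{\psi_p}), & \psi=\bigwedge_{i=1}^p\psi_i .
\end{cases}
\end{equation}
We write $h:=h_{\hat\phi}$ for the CBF of the root.

\begin{theorem}\label{the:1}
Let $\nu\ge0$. If $h(x(t),t)\ge\nu$ for all $t\in[0,T]$, then $(x,0)\models_\nu\phi$. In particular, $(x,0)\models\phi$ if $\nu>0$ or if $\phi$ contains no negation.
\end{theorem}
\begin{proof}
Say that $\psi$ \emph{fails} at $t$ if $(x,t)\not\models_\nu\psi$. If a conjunction fails at $t$, so does one of its members. If $\psi=\Op_{[a,b]}\psi'$ fails at $t$, then $\psi'$ fails at $t+s$ for some $s\in[t^\star_\psi,b]$: for $\G$ this is the definition, and for $\F$ we may take $s=t^\star_\psi$.

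Suppose that $\hat\phi$ fails at $0$. Descending the tree, we reach a leaf $\mu$ that fails at some $t\in[\bar t_\mu,T_\mu]$. At this time the leaf is still present and all offsets above it vanish. So \eqref{eq:smin} and \eqref{eq:rec} give
\begin{equation*}
h(x(t),t)\le h_\mu(x(t))<\nu,
\end{equation*}
a contradiction. Proposition~\ref{pro:1} completes the proof.
\end{proof}

\begin{remark}\label{re:1}
The case $\nu=0$ is~\cite[Thm.~1]{Peng2026}, with $\neg\mu$ read as $-h_\mu\ge0$. That reading is unavoidable at zero margin (Example~\ref{ex:1}). In~\cite{Peng2026}, a leaf is removed already at $t=T_\mu$ and the bound is required on $[0,T)$. For continuous $x$, taking left limits then gives our hypothesis on $(0,T]$. At $t=0$ the conventions differ only for leaves with $T_\mu=0$, which must be kept at that instant if they are to be tested at all. Never releasing any leaf only lowers $h$, so that variant is covered too.
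\end{remark}

\subsection{Disturbance Rejection with the Reconstructed CBF}
Let $\tau_0:=0$ and let $\tau_1<\dots<\tau_q=T$ be the positive release times. We call $[\tau_{j-1},\tau_j]$ the $j$th \emph{phase}. Let $h^j$ be the root CBF obtained from~\eqref{eq:rec} by keeping exactly the leaves with $T_\mu\ge\tau_j$. It is locally Lipschitz in $(x,t)$, and continuously differentiable except at finitely many times. Moreover,
\begin{equation}\label{eq:phase}
h^j=h\ \text{ for } t\in(\tau_{j-1},\tau_j],\qquad h^j\ge h\ \text{ at } t=\tau_{j-1}.
\end{equation}

During phase $j$, the controller uses a reference model, a reconstructed CBF $\hat h$ and a reconstruction error $e$:
\begin{align}
\dot{\hat x}&=f(x)+g(x)u+\lambda(x-\hat x),\label{eq:ref}\\
\hat h&:=h^j(\hat x,t)-\eta,\qquad e:=h^j(x,t)-\hat h .\label{eq:split}
\end{align}
Let $\dot z$ be the output of a differentiator that estimates $\dot x$, for instance $\dot z=f(x)+\lambda(x-z)$. Set
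\begin{gather*}
\rho:=(\rho_0-\rho_\infty)\exp(-\varrho(t-\tau_{j-1}))+\rho_\infty,\\
\varepsilon:=\frac12\ln\frac{e}{\rho-e},\qquad J:=\frac{\rho}{2e(\rho-e)},\\
N:=\|\nabla h^j(\hat x,t)\|+\sqrt{1+\|\dot z\|^2},\qquad \chi:=J\varepsilon N .
\end{gather*}
In this notation, the adaptive laws~\cite[Eq.~(19)]{Peng2026} are
\begin{align}
\dot\eta&=\frac{e\dot\rho}{\rho}-\frac{c\,\varepsilon}{2J}-\frac{J\varepsilon}{2}-\frac{\hat r^2N\chi}{\sqrt{\hat r^2\chi^2+\delta^2}},\label{eq:eta}\\
\dot{\hat r}&=\gamma|\chi|-\varsigma\hat r,\label{eq:r}
\end{align}
where $\lambda,c,\varrho,\gamma,\varsigma,\delta$ and $\rho_0>\rho_\infty$ are positive constants. The input minimizes $\frac12u^TQu$, with $Q$ positive definite, subject to
\begin{equation}\label{eq:qp}
\frac{\partial h^j}{\partial x}(\hat x,t)\,\dot{\hat x}+\frac{\partial h^j}{\partial t}(\hat x,t)-\dot\eta\ge-\alpha(\hat h).
\end{equation}
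Here $\dot{\hat x}$ and $\dot\eta$ stand for the right-hand sides of \eqref{eq:ref} and \eqref{eq:eta}, and $\alpha$ is continuous and strictly increasing with $\alpha(0)=0$.

The laws are defined only while $0<e<\rho$, so this condition is part of the notion of a solution. At the start of each phase, $\eta$ is reset to an \emph{admissible} value, meaning one for which $0<e<\rho$ and $\hat h\ge0$. At release times,~\cite{Peng2026} also asks for $e<\rho_\infty$, and the reset exhibited below meets this requirement.

\begin{assumption}\label{ass:2}
$h(x(0),0)>0$.
\end{assumption}
\begin{assumption}\label{ass:3}
On each phase that it starts admissibly, the closed loop follows a maximal solution for which:
\begin{itemize}
\item[i)] $\dot x-\dot z$ is bounded;
\item[ii)] $x$ is bounded, and the solution exists on the whole closed phase unless one of $\varepsilon,\eta,\hat r$ is unbounded.
\end{itemize}
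\end{assumption}

\begin{remark}\label{re:2}
Assumptions~\ref{ass:1} and~\ref{ass:2} are Assumptions~1 and~3 of~\cite{Peng2026}. Our Assumption~\ref{ass:3} is not listed in~\cite[Thm.~2]{Peng2026}, but the proof there depends on it. Part~i) is the hypothesis of~\cite[Prop.~3~ii)]{Peng2026}, which that proof invokes. Part~ii) says that neither the QP nor finite escape of the plant stops the loop. It is tacit in~\cite{Peng2026}, and it costs no generality, since it holds whenever the loop runs up to $T$. Section~\ref{sec:4} shows that neither part can simply be dropped.
\end{remark}

It remains to exclude a breakdown of the adaptive laws, in particular that $e$ reaches $0$ or $\rho$.

\begin{proposition}\label{pro:2}
Under Assumption~\ref{ass:1}, consider a solution of \eqref{eq:sys} and \eqref{eq:ref}--\eqref{eq:r} on a subinterval $[t_0,t_1)$ of phase $j$. If $x$ and $\dot x-\dot z$ are bounded, then so are $\varepsilon$, $\eta$ and $\hat r$.
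\end{proposition}
\begin{proof}
The error $\tilde x:=x-\hat x$ obeys $\dot{\tilde x}=d-\lambda\tilde x$, so $\tilde x$ and $\dot{\tilde x}$ are bounded. Hence $(x,t)$ and $(\hat x,t)$ stay in a ball, on which $h^j$ is Lipschitz, and both $\dot x$ and $\dot{\hat x}$ stay within a bounded distance of $\dot z$. Therefore $w:=h^j(x,t)-h^j(\hat x,t)$ is bounded, and $|\dot w|\le rN$ for some constant $r>0$.

Since $e=w+\eta$ and $\dot\varepsilon=J(\dot e-e\dot\rho/\rho)$, the law \eqref{eq:eta} gives
\begin{align}
\varepsilon\dot\varepsilon&=J\varepsilon\dot w-\frac{c+J^2}{2}\,\varepsilon^2-\frac{\hat r^2\chi^2}{\sqrt{\hat r^2\chi^2+\delta^2}}\notag\\
&\le(r-|\hat r|)\,|\chi|+\delta,\label{eq:key}
\end{align}
where we used $y^2/\sqrt{y^2+\delta^2}\ge y^2/(|y|+\delta)\ge|y|-\delta$. By \eqref{eq:r},
\begin{equation}\label{eq:gain}
\frac{\mathrm d}{\mathrm dt}\big(\exp(\varsigma t)\,\hat r\big)=\gamma\exp(\varsigma t)\,|\chi| .
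\end{equation}

Suppose that $\int_{t_0}^{t_1}|\chi|\,\mathrm dt=\infty$. As $t_1$ is finite, \eqref{eq:gain} gives $\hat r\to\infty$ as $t\to t_1$. Then $\varepsilon\dot\varepsilon\le\delta-|\chi|$ near $t_1$, so $\varepsilon^2\to-\infty$, which is absurd. Thus $|\chi|$ is integrable. Now \eqref{eq:gain} bounds $\hat r$, \eqref{eq:key} bounds $\varepsilon^2$, and $\eta=e-w$ is bounded because $0<e<\rho_0$.
\end{proof}

We can now prove the main theorem of~\cite{Peng2026}.

\begin{theorem}\label{the:2}
Consider the plant \eqref{eq:sys} with the controller \eqref{eq:ref}--\eqref{eq:qp} designed for $\phi$, and let Assumptions~\ref{ass:1}--\ref{ass:3} hold. Then an admissible value of $\eta$ exists at the start of every phase. For any admissible choices, the closed loop runs up to $T$, and $(x,0)\models_\nu\phi$ for some $\nu>0$, however $x$ continues after $T$. In particular, $(x,0)\models\phi$.
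\end{theorem}
\begin{proof}
Suppose that the loop has reached $\tau_{j-1}$ with $h>0$; for $j=1$ this is Assumption~\ref{ass:2}. By \eqref{eq:phase}, $h^j>0$ there as well. Since $\hat h+e=h^j(x,t)$, the value of $\eta$ that gives $e=\frac12\min\{h^j(x,t),\rho_\infty\}$ is admissible.

After any admissible reset, the solution exists on the whole closed phase, by Proposition~\ref{pro:2} and Assumption~\ref{ass:3}. The constraint \eqref{eq:qp} says that $\mathrm d\hat h/\mathrm dt\ge-\alpha(\hat h)$. So $\hat h$ increases on every interval where it is negative, and having started non-negative, it stays non-negative. Consequently,
\begin{equation*}
h^j(x(t),t)=\hat h+e>0,\qquad t\in[\tau_{j-1},\tau_j].
\end{equation*}
Thus the loop reaches $\tau_j$ with $h>0$, and the argument repeats. The phases are compact and finite in number, so by continuity and \eqref{eq:phase}, $h(x(t),t)$ has a lower bound $\nu>0$ on $[0,T]$. Theorem~\ref{the:1} applies.
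\end{proof}

\begin{remark}\label{re:3}
Assumption~\ref{ass:3} serves only to produce a solution on every closed phase. If~\cite[Thm.~2]{Peng2026} is read as a statement about such a solution, given in advance, then the last proof establishes it without Assumption~\ref{ass:3}. Three elementary ingredients are shared with~\cite{Peng2026,Peng2026b}: the decomposition $h^j=\hat h+e$, the idea of the reset, and the scalar bound used in~\eqref{eq:key}.
\end{remark}

\section{EXAMPLES}\label{sec:4}
The following scalar examples explain the qualifications in Theorems~\ref{the:1} and~\ref{the:2}. Examples~\ref{ex:2} and~\ref{ex:3} use $\lambda=1$, $\dot z=f(x)+\lambda(x-z)$ and $x(0)=z(0)=0$. Both satisfy all three numbered assumptions of~\cite{Peng2026}.

\begin{example}[Negation at zero margin]\label{ex:1}
Let $\phi=\G_{[0,1]}\neg\mu$, $h_\mu(x)=x$ and $x\equiv0$. Then $h(x(t),t)=0$ on $[0,1]$, yet $\mu$ holds throughout and $(x,0)\not\models\phi$. So non-negativity of the CBF does not suffice for negated predicates. The positive margin in Theorem~\ref{the:2} removes this difficulty in closed loop.
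\end{example}

\begin{example}[Well-posedness]\label{ex:2}
Let $f=g=d=0$, $\phi=\F_{[1,1]}\mu$ and $h_\mu(x)=x-1$, with slope $k_\phi=2$. Then $h(x(0),0)=1$ and $\dot x-\dot z=0$. The state cannot move, so no controller achieves the task. Hence Assumption~\ref{ass:3}~ii) cannot be dropped.
\end{example}

\begin{example}[Differentiator error]\label{ex:3}
Let $f=0$, $g=1$, $d=2$ and $\hat x(0)=-2$. Let $\phi=\G_{[0,1]}\mu$ with $h_\mu(x)=1-x^2$, so that $h=h_\mu$ on $[0,1]$. From $\dot{\tilde x}=2-\tilde x$ and $\tilde x(0)=2$ we get $\hat x=x-2$. Along any admissibly started solution, $1-x^2=\hat h+e>0$, and so $|x|<1$.

The coefficient of $u$ in \eqref{eq:qp} is therefore $-2\hat x>2$. Thus the QP is always feasible, and its minimizer is a continuous, non-negative function of time and the closed-loop state. If $\varepsilon,\eta,\hat r$ are bounded, that state stays in a compact subset of the open set where $0<e<\rho$ and $\hat x<0$, and the solution can be continued. So Assumption~\ref{ass:3}~ii) holds.

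However, $\dot x=u+2\ge2$ and $|x|<1$, so no solution reaches $t=\frac12$. The controller pushes $\hat x$ toward the safe set, and in doing so pushes $x$ toward its boundary. Hence Assumption~\ref{ass:3}~i) cannot be dropped either.
\end{example}

\section{CONCLUSION}\label{sec:5}
The guarantee of~\cite{Peng2026} has been reproved for bounded disturbances, a strictly safe initial state, a bounded differentiator error and a well-posed loop. Two observations carry the proof. A violated formula has a violated leaf at a time when that leaf bounds the CBF from above, and a divergent adaptive gain would make $\varepsilon^2$ negative. The argument needs only continuously differentiable predicates and gives satisfaction with a positive margin.

\end{document}
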